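# Platoon Formation and Approximations of Moments for Multiple-Server Polling Systems with Large Switchover Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polling systems in which $M$ identical servers travel independently around one cyclic route and may work at a queue simultaneously. Arrivals are Poisson, the total load is any fixed number below $M$, and service times have a finite moment of order $b>2$. Switchover times have mean proportional to $n$, variance $O(n)$ and $b$th moment $O(n^b)$. The fluid model can have several periodic equilibria, so it does not by itself predict the moments of the queues. We prove that under the binomial-gated policy, and under the binomial-exhaustive policy when every queue has load below one, the servers merge into a single platoon. From any state of size $O(n)$ this takes $O(\log n)$ cycles in probability. The scaled steady-state moments of order $p<b-1$ then converge to those of the fluid model of one fast server. If instead a binomial-exhaustive queue has load above one, the servers are dispersed for a nonvanishing fraction of time. For two exhaustive servers with exponential service at that queue we identify the limit. It is random, and its moments are not powers of any fluid value.

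## 1. Introduction

In a polling system, service capacity circulates among several queues, and time is lost on every move. Hu, Dong and Perry (2020a) proved a simple approximation for a single server under the binomial-exhaustive policy (BEP). As the switchover times grow, the $p$th moment of a queue at a polling epoch is asymptotic to the $p$th power of its value in the periodic equilibrium (PE) of a fluid model. They proposed the same recipe for systems that have no buffer occupancy equations, which is where an approximation is needed most.

Systems with several independently moving servers are a prominent class of this kind. Here the recipe meets two obstacles. First, the PE need not be unique: the servers can be evenly spaced, travel in groups, or all travel together, and the resulting queue lengths can differ by a factor larger than the number of servers. Second, a single arrival may decide whether a server leaves with the others or stays behind, so the limit need not be deterministic.

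In this paper we resolve both issues for a family of policies that contains BEP and the binomial-gated policy (BGP), with identical servers on a common cyclic route. The behavior is governed by a number $\chi$, the largest load at any one queue that becomes eligible for service on arriving during a visit. If $\chi<1$, the stochastic system selects the PE in which all servers travel together. If $\chi>1$, the servers keep separating.

### 1.1 Background and Related Literature

Large-switchover limits for one server were obtained by van der Mei (1999), Olsen (2001) and Winands (2011), and were applied to optimal control by Hu, Dong and Perry (2020b).

Morris and Wang (1984) observed that servers on identical routes tend to cluster, and that performance suffers as a result. The effect has been studied numerically (van der Mei and Borst 1997) and through approximations (Borst and van der Mei 1998); see the survey of Boon, van der Mei and Winands (2011). Borst (1995) gives exact results for servers that are *required* to move together, and Down (1998) treats stability. We know of no earlier large-switchover limit theorem for independent servers.

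Clustering is known in transportation as bus bunching. The linear instability of even spacing goes back to Newell and Potts (1964); see Zhen et al. (2026) for a recent linear analysis on a loop. Our result requires following the system through all of its merges, from an arbitrary configuration and into steady state.

Foss and Kovalevskii (1999) found random fluid limits in a two-server polling model scaled by its initial state. The mechanism in Section 7, in which a server is held back at a queue that it cannot empty alone, is theirs.

Our proofs also borrow three general ideas: drift over state-dependent horizons (Dai and Meyn 1995), indefinite quadratic forms as a test for hyperbolicity (Lewowicz 1980), and noise-driven escape from unstable equilibria (Pemantle 1990).

### 1.2 Summary of Our Contribution

All results assume Poisson arrivals, total load below $M$, and the moment conditions of Assumption 1 below.

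**Existence of moments.** The scaled steady-state moments of order up to $b-1$ are bounded uniformly in the switchover scale $n$ (Theorem 4.1).

**Formation of a single platoon.** If $\chi<1$, then from any state of size $O(n)$ all servers merge within $O(\log n)$ cycles, in probability (Theorem 5.1). This proves the clustering observed by Morris and Wang in the large-switchover regime, at every fixed load, however light.

**Asymptotic approximations for the moments.** If $\chi<1$, the approximation of Hu, Dong and Perry is asymptotically exact for orders $p<b-1$, once the service rates $\mu_k$ are replaced by $M\mu_k$ and the binomial parameters $r_k$ by $1-(1-r_k)^M$ (Theorem 6.1).

**Failure above the threshold.** If $\chi>1$, no lasting platoon forms (Theorem 7.1). For two exhaustive servers, with exponential service at the heavy queue, the limiting moments come from a random affine recursion and are not powers (Theorem 7.2).

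We do not treat the boundary case $\chi=1$.

### 1.3 Notation

The letters $C$ and $c$ denote large and small positive constants that may change from line to line. They never depend on $n$ or on the initial state $x$. In statements restricted to $|x|\le Rn$, they may depend on $R$. We usually omit the superscript $n$.

### 1.4 Organization

Section 2 defines the model, and Section 3 represents it through time-changed compound Poisson processes. Section 4 bounds the moments. Sections 5 and 6 treat $\chi<1$, and Section 7 treats $\chi>1$. Section 8 concludes.

## 2. The Model

There are $K\ge1$ queues and $M\ge1$ identical servers. Queue $k$ has Poisson arrivals of rate $\lambda_k>0$ and i.i.d. service times distributed as $S_k>0$, with mean $1/\mu_k$. Let $\rho_k:=\lambda_k/\mu_k$, and assume throughout that $\rho:=\sum_k\rho_k<M$.

Each server visits queues $1,\dots,K$ cyclically. In system $n$, the times taken to traverse *leg* $k$, from queue $k$ to the next queue, are i.i.d. copies of $V_k^n>0$. All primitives are independent. Servers may overtake one another, and any number of them may be at one queue.

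A *poll* is the arrival of a server at a queue, and a *departure* is a server leaving it. A queue is *attended* when a server is present. A *session* begins with a poll of an unattended queue and ends when the queue is next unattended. Simultaneous events are processed one at a time, in a fixed order.

**Definition 2.1 (binomial policy).** Fix $r_k\in(0,1]$ and $e_k\in[0,1]$. Each poll of queue $k$ marks each unmarked customer there, independently, with probability $r_k$. An arriving customer is marked with probability $e_k$ if the queue is attended, and is otherwise unmarked. Marked customers enter service in the order of marking. A server that has just polled or completed a service takes a waiting marked customer, and departs if there is none.

For $M=1$, the choice $e_k=1$ is BEP and $e_k=0$ is BGP. For every $M$, the choice $r_k=e_k=1$ is exhaustive service. Define
$$\chi:=\max_k e_k\rho_k .$$
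Thus $\chi=0$ under BGP and $\chi=\max_k\rho_k$ under BEP.

**Assumption 1.** For some $b>2$ and all $k$,
$$\mathbb E[S_k^b]<\infty,\qquad \mathbb E[V_k^n]=ns_k>0,\qquad \operatorname{Var}(V_k^n)=O(n),\qquad \mathbb E[(V_k^n)^b]=O(n^b).$$

The assumption is in force throughout, and it allows deterministic switchover times. Let $s:=\sum_ks_k$.

**Steady state.** Let $Q(t)$ be the vector of queue lengths, including customers in service, and let $\bar Q:=Q/n$. We write $\mathbb E_\infty[f(\bar Q)]$ and $\mathbb E_i[f(\bar Q)]$ for the long-run values of
$$\frac1T\,\mathbb E\int_0^Tf(\bar Q(t))\,dt\qquad\text{and}\qquad \frac{ns}{(M-\rho)T}\,\mathbb E\sum_{\sigma\le T}f(\bar Q(\sigma)),$$
where $\sigma$ runs over the polls of queue $i$. The normalization reflects that $M-\rho$ servers are switching on average, so that each queue is polled at rate $(M-\rho)/(ns)$.

A bound or limit asserted for these quantities holds for both the upper and the lower limit as $T\to\infty$, uniformly in the initial state. We therefore do not need a unique stationary law.

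The servers are *dispersed* when they are neither all at one queue nor all on one leg. Let $\Delta^n$ be the long-run expected fraction of time during which they are dispersed.

**The platoon equilibrium.** Suppose that in the fluid model all servers travel together. A cycle then lasts $\tau:=Ms/(M-\rho)$. The visit to queue $i$ begins at $a_i:=\sum_{k<i}(\rho_k\tau/M+s_k)$ and lasts $\rho_i\tau/M$. Let $q_k$ be the $\tau$-periodic function that decreases linearly from $q_k^+$ to $q_k^-$ during the visit to queue $k$ and increases at rate $\lambda_k$ otherwise, where
$$q_k^+:=\frac{\lambda_k\tau\,(1-e_k\rho_k/M)}{1-(1-r_k)^M},\qquad q_k^-:=q_k^+-\lambda_k\tau\,(1-\rho_k/M).\tag{2.1}$$

**Example 2.1 (other equilibria).** Take exhaustive service with all $\rho_k<1$, and divide the servers into groups of any sizes $m_1,\dots,m_N$. Let group $\alpha$ leave every queue $m_\alpha\tau/M$ time units after the preceding group. Each visit to queue $k$ then lasts $\rho_k\tau/M$, and the groups never meet. Hence every grouping gives a PE. With evenly spaced single servers, queue $k$ peaks at $\lambda_k(1-\rho_k)\tau/M$, whereas $q_k^+=\lambda_k(M-\rho_k)\tau/M$.

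## 3. A Time-Change Representation of the Queue Length

Let $u_k(t)\ge0$ increase at rate $1$ while queue $k$ is unattended and at rate $1-e_k$ while it is attended, and let it be multiplied by $1-r_k$ at each poll. The *gate* $G_k(t):=t-u_k(t)$ is nondecreasing. It is constant between sessions, grows at rate $e_k$ within them, and jumps by $r_ku_k$ at polls.

Let $\mathcal F_t$ record the motion of the servers, the switchover times begun by time $t$, and the marking epochs and service times of the customers marked by time $t$.

**Proposition 3.1.** *Suppose that the initial numbers of unmarked customers are independent Poisson variables with means $\lambda_ku_k(0)$. Given $\mathcal F_t$, the numbers of unmarked customers are independent Poisson variables with means $\lambda_ku_k(t)$, and likewise at polls. The customers marked at queue $k$ in $(0,t]$ can be realized as the points in $(G_k(0),G_k(t)]$ of a Poisson process $N_k$ of rate $\lambda_k$, carrying i.i.d. service times. These processes are independent, and their parts beyond the gates are independent of the past.*

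*Proof.* Use induction over events. Between polls, unmarked customers do not affect the servers, and they arrive in a Poisson stream of rate $\lambda_k\dot u_k$ that is independent of the marked stream. A poll splits a Poisson variable of mean $\lambda_ku_k$ into independent Poisson variables of means $r_k\lambda_ku_k$ and $(1-r_k)\lambda_ku_k$. In both cases the number newly marked is Poisson, with mean $\lambda_k$ times the advance of the gate, and is independent of the past and of the number left unmarked. ∎

Let $Y_k$ be the compound Poisson process of work associated with $N_k$. Let $\tilde Y_k$ and $\tilde N_k$ be the centered processes. Let $H_k$ be the number of marked customers at queue $k$ and $W_k$ their remaining work. Put
$$X_k:=W_k+\rho_ku_k,\qquad X:=\sum_kX_k .$$

The positions of the servers, their residual switchover times, the residual service times of the marked customers, and the $u_k$ form a Markov process $\mathcal X$. The size $|x|$ of a state is $\sum_k(X_k+H_k)$ plus the sum of the residual switchover times. The system starts from an arbitrary state $x$ of this process.

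If $m_k(t)$ servers are at queue $k$ at time $t$, then
$$X_k(t')-X_k(t)=\rho_k(t'-t)-\int_t^{t'}m_k(v)\,dv+\tilde Y_k(G_k(t'))-\tilde Y_k(G_k(t)).\tag{3.1}$$

Let $\theta=\theta(T)$ be one plus the largest absolute increment of any $\tilde Y_k$ or $\tilde N_k$ over a subinterval of $[G_k(0),T]$. The initially marked customers are gone by time $|x|$, and customers marked in $(0,T]$ have service times at most $\theta$. Hence, on $[|x|,T]$,
$$W_k\le M\theta\ \text{ at each departure from queue }k,\qquad |H_k-\mu_kW_k|\le C\theta\ \text{ at all times}.\tag{3.2}$$
The second bound holds because the waiting marked customers are the points of $N_k$ in an interval.

**Remark 3.1.** Our steady-state results apply to every stationary version of the original system. Its initial customers are all marked in finite time, after which Proposition 3.1 applies. Since our estimates are uniform in $x$, they pass to stationary expectations of bounded functions by Fatou's lemma, and to moments by truncation.

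## 4. Sufficient Condition for Existence of Moments

This section places no restriction on $\chi$.

**Theorem 4.1.** *For all $i$ and $k$, the quantities $\mathbb E_\infty[(|\mathcal X|/n)^{b-1}]$, $\mathbb E_\infty[\bar Q_k^{\,b-1}]$ and $\mathbb E_i[\bar Q_k^{\,b-1}]$ are bounded uniformly in $n$.*

The proof uses a pathwise estimate, which is proved in Section 4.1. Let $\omega(T)$ be $\theta(T)$ plus the longest switchover time begun in $[0,T]$.

**Lemma 4.1.** *There is $C_0\ge1$ such that $|\mathcal X(t)|\le C(|x|+\omega(T))$ for $t\le T$, and $|\mathcal X(t)|\le C\omega(T)$ for $C_0|x|\le t\le T$.*

*Proof of Theorem 4.1.* By the Paley–Zygmund inequality, $\mathbb P(V_k^n\ge ns_k/2)\ge c$. Comparison with negative binomial variables shows that the number $\Pi(T)$ of polls and departures in $[0,T]$ satisfies
$$\mathbb E_x[\Pi(T)^b]\le C(1+T/n)^b\quad\text{for every }x.\tag{4.1}$$

Let $y:=|x|+n$ and $T:=C_0y$. The inequalities of Doob and Rosenthal give $\mathbb E[\theta(T)^b]\le Cy^{b/2}$. By Wald's identity, the $b$th powers of the switchover times begun by $T$ have expected sum at most $Cn^{b-1}y$. Lemma 4.1 now yields
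$$\mathbb E_x[(|\mathcal X(T)|+n)^b]\le\tfrac12y^b+Cn^b,\qquad \mathbb E_x\Big[\sup_{t\le T}|\mathcal X(t)|^b\Big]\le Cy^b .$$

Cut time into successive intervals of lengths $C_0y_0,C_0y_1,\dots$, where $y_j$ is the value of $|\mathcal X|+n$ at the start of interval $j$. Then $\mathbb E[y_j^b]\le2^{-j}y_0^b+Cn^b$. The integral of $|\mathcal X|^{b-1}$ over interval $j$ has expectation at most $C\,\mathbb E[y_j^b]$. By (4.1) and Hölder's inequality, the sum of $|\mathcal X|^{b-1}$ over its polls has expectation at most $C\,\mathbb E[y_j^b]/n$.

At most $1+t/n$ intervals meet $[0,t]$, so both long-run averages of $|\mathcal X|^{b-1}$ are at most $Cn^{b-1}$. Finally, Proposition 3.1 bounds the conditional expectation of $Q_k^{b-1}$ by $C(1+|\mathcal X|)^{b-1}$. ∎

### 4.1 Proof of the Auxiliary Result in the Proof of Theorem 4.1

*Proof of Lemma 4.1.* For $t\le|x|$, use (3.1) and $H_k(t)\le H_k(0)+\lambda_k(u_k(0)+t)+\omega$.

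A *tour* is the interval between two successive polls of queue 1 by the same server. Call it *short* if its length is at most $y:=2MK\omega/(M-\rho)$. Consider a short tour within $[|x|,T]$, and let $\sigma$ be its poll of queue $k$. The server departs by $\sigma+y$, so (3.2) gives $W_k(\sigma)\le M\omega+My$. The work marked at the poll gives $W_k(\sigma)\ge\rho_kr_ku_k(\sigma-)-\omega$. Thus $X_k(\sigma)\le C\omega$, and by (3.1), $X\le C\omega$ at the end of the tour.

For $t\in[|x|,T]$, let $t'$ be the last endpoint of a short tour contained in $[|x|,t]$, or $|x|$ if there is none. During $[t',t]$, each server switches for at most $K\omega(2+(t-t')/y)$ time units. Summing (3.1) over $k$ gives
$$X(t)\le X(t')-\tfrac12(M-\rho)(t-t')+C\omega .$$
This proves both bounds for $X$. The other components of $|\mathcal X|$ are controlled by (3.2) and the definition of $\omega$. ∎

## 5. Formation of a Single Platoon

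Fix $\eta\in(0,1/4)$ so small that $(\frac12-2\eta)(1+\frac b2)>1+\eta$. This is possible because $b>2$.

**Theorem 5.1.** *Suppose that $\chi<1$. For all $R,\varepsilon>0$ there is $C$ such that, for all large $n$ and all $|x|\le Rn$, the following hold on the time interval $[Cn\log n,\,n^{1+\eta}]$ with probability at least $1-\varepsilon$.*

*(i) Every session consists of one visit by each of the $M$ servers. Its polls lie within $Cn^{2/3}$ of one another, and so do its departures.*

*(ii) If a session opens at queue 1 at time $\sigma$, then for all $k$,*
$$\sup_{0\le t\le\tau}\big|\mu_kX_k(\sigma+nt)/n-q_k(t)\big|\le Cn^{-1/3}.$$

We first show that servers which have met essentially stay together, so that their grouping changes only a bounded number of times. We then show that no arrangement in two or more groups can last. The lemmas stated within the proof are proved in Section 5.1.

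*Proof of Theorem 5.1.*

**Step 1: numbering the visits.** Let $\mathsf a_k(t)$ and $\mathsf d_k(t)$ count the polls and departures at queue $k$. Unroll the route into *stations* $i\ge1$, where station $i+K$ is the same queue as station $i$, by setting $\mathsf a_{i+K}:=\mathsf a_i-M$ and $\mathsf d_{i+K}:=\mathsf d_i-M$. Choose the initial values so that $\mathsf a_1(0)=0$, there are $\mathsf a_i-\mathsf d_i$ servers at station $i$, and there are $\mathsf d_i-\mathsf a_{i+1}$ servers on the next leg.

Let $A_{j,i}$ and $D_{j,i}$ be the times at which $\mathsf a_i$ and $\mathsf d_i$ reach $j$. Then
$$A_{j,i}\le D_{j,i}\le A_{j,i+1},\qquad A_{j+M,i}=A_{j,i+K},\qquad D_{j+M,i}=D_{j,i+K}.$$
This numbering relabels the servers whenever they overtake.

Put $T_n:=3n^{1+\eta}$. Let $\mathcal G_0$ be the event that $\theta(T_n)\le n^{2/3}$ and that every switchover time begun by $T_n$ is within $n^{2/3}$ of its mean. The inequalities of Kolmogorov and Chebyshev give $\mathbb P_x(\mathcal G_0^c)\le Cn^{\eta-1/3}$. On $\mathcal G_0$, up to time $T_n$,
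$$|\mathcal X(t)|\le Cn,\qquad ct/n-C\le\mathsf d_k(t'+t)-\mathsf d_k(t')\le C(1+t/n).\tag{5.1}$$
The first bound is Lemma 4.1, and the last holds because a tour takes more than $ns/2$. For the middle bound, (3.1) shows that the total switching time in $[t',t'+t]$ is at least $(M-\rho)t-Cn$, while the counters of the $K$ queues differ by at most $M$.

If $D_{j,i}\ge|x|$, counting the servers that have crossed the next leg gives
$$|A_{j,i+1}-D_{j,i}-ns_i|\le v,\tag{5.2}$$
where $v$ is the largest deviation from its mean of a switchover time begun by $D_{j,i}+ns_i$. In particular, $D_{j+M,i}-D_{j,i}\ge ns/2$ on $\mathcal G_0$. Nothing so far uses $\chi<1$.

**Step 2: the grouping changes a bounded number of times.** Put $\ell:=n^{1-\eta}$.

**Lemma 5.1.** *There is an event $\mathcal G\subset\mathcal G_0$, whose probability tends to one uniformly in $|x|\le Rn$, on which the following hold in a window $[Cn,2n^{1+\eta}]$.*

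*(i) If $X_k(t)\le y$ with $\ell\le y\le cn$, then any session in progress at queue $k$ at time $t$ ends by $t+Cy$.*

*(ii) If the first poll of a session finds $u_k\ge\ell$, then all its polls precede all its departures, and its departures lie within $C\sqrt n$ of one another.*

*(iii) In every session, the departures lie within $C\ell$ of one another.*

The proof leaves margins of any prescribed multiple of $n$ around the window, so its endpoints need no separate treatment.

Say that *link* $j$ is *open* at station $i$ if the poll at $A_{j,i}$ opens a session. Otherwise, polls $j-1$ and $j$ share a session, and the link is *closed*. By periodicity, it suffices to follow links $1,\dots,M$ along the stations.

**Lemma 5.2.** *There is $\varepsilon_0>0$ such that the following hold on $\mathcal G$, within the window.*

*(i) If $D_{j,i}-D_{j-1,i}\le\varepsilon_0n$, then link $j$ is open at no more than $M$ later stations.*

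*(ii) If $M$ consecutive polls share a session at some station, then the polls with these indices share a session at every later station.*

By Lemma 5.1(iii), a closed link satisfies the hypothesis of (i). Hence on $\mathcal G$ the links change status at most $3M^2$ times in total within the window.

**Step 3: dynamics under a fixed grouping.** *Lap* $l$ consists of stations $lK+1,\dots,(l+1)K$. Suppose that no link changes status over a range of laps. Some link is open, because by Lemma 5.1(iii) a session cannot contain $M+1$ departures. Starting from the smallest open link in $\{1,\dots,M\}$, a run of $M$ consecutive indices divides into $N$ *platoons* of sizes $m_1,\dots,m_N$, where $N$ is the number of open links. Each session is the visit of one platoon.

Just before platoon $\alpha$ visits queue $k$, let $t_\alpha$ be the end of its previous session plus the mean of the intervening switchover time. Let $g_k$ be the gate left by the previous session at queue $k$. Put $\hat r:=1-(1-r_k)^{m_\alpha}$.

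**Lemma 5.3.** *On $\mathcal G$, suppose that no link changes status in laps $l-1,\dots,l+M+2$, all within the window. Then each session of lap $l$ opens with $u_k\ge cn$. Up to errors $O(\sqrt n+v)$, it makes the simultaneous update*
$$t_\alpha\leftarrow t_\alpha+B+ns_k,\qquad g_k\leftarrow g_k+\hat r(t_\alpha-g_k)+e_kB,\qquad B:=\frac{\rho_k\hat r(t_\alpha-g_k)+\zeta}{m_\alpha-e_k\rho_k}.\tag{5.3}$$
*Here $\zeta$ is the increment of $\tilde Y_k$ over the advance of the gate in that session, and $v$ is as in (5.2).*

Let $\mathbf z:=(t_1,\dots,t_N,g_1,\dots,g_K)$. A session depends only on the previous session of its platoon and the previous session at its queue. We may therefore perform the updates of one lap in lexicographic order of $(\alpha,k)$. This gives
$$\mathbf z\leftarrow\mathbf L\mathbf z+n\mathbf b+\sum_{\alpha,k}\zeta_{\alpha k}\mathbf f_{\alpha k}+O(\sqrt n+v),\tag{5.4}$$
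where the matrix $\mathbf L$ and the vectors $\mathbf b$ and $\mathbf f_{\alpha k}$ depend on the grouping but not on $n$. Note that $\mathbf L\mathbf 1=\mathbf 1$.

**Lemma 5.4.** *If $N=1$, then $\mathbf L$ is a contraction modulo $\mathbb R\mathbf 1$, in a suitable norm. If $N\ge2$, then $\mathbf w\mathbf L=\Lambda\mathbf w$ for some $\Lambda\in\mathbb C$ with $|\Lambda|>1$ and some complex row vector $\mathbf w$ such that $\mathbf w\mathbf f_{\alpha k}\ne0$ for at least one pair $(\alpha,k)$.*

**Lemma 5.5.** *There are constants $l_0$, $C$ and $\delta>0$ with the following property. Let $E$ be the event that $\mathcal G$ holds, that no link changes status in laps $l_0,\dots,l_0+\lceil C\log n\rceil$, and that at least two links are open there. Then $\mathbb P_x(E)\le1-\delta$ for all large $n$ and all $|x|\le Rn$.*

**Step 4: conclusion.** By (5.1), $|\mathcal X|\le R'n$ on $\mathcal G$ for some $R'$. Cut time into intervals of length $C'n\log n$, and apply Lemma 5.5, with $R'$ in place of $R$, at the start of each. Take $C'$ large enough for the laps of that lemma to fit in one interval, as (5.1) permits.

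Given the past, an interval that starts with $|\mathcal X|\le R'n$ contains a change of status, or a session with $M$ polls, with probability at least $\delta/2$. Discard the first interval. A sufficiently large fixed number of further intervals then contains more than $3M^2$ such occurrences, except with probability $\varepsilon/2+o(1)$. By Step 2, one of them is a session with $M$ polls. Lemma 5.2(ii) shows that $N=1$ from then on, and Lemma 5.3, Lemma 5.1(ii) and (5.2) give (i).

For $N=1$, ignore $\zeta$ and the errors in (5.3), and suppose that $t_1-g_k=nq_k^+/\lambda_k$ at each visit. Then $B=n\rho_k\tau/M$, and all coordinates advance by $n\tau$ per lap. The platoon equilibrium is therefore the fixed point of $\mathbf z\mapsto\mathbf L\mathbf z+n\mathbf b$ modulo $\mathbb R\mathbf 1$.

On $\mathcal G$, the remaining terms of (5.4) are $O(n^{2/3})$, and the distance to the fixed point is initially $O(n)$. By Lemma 5.4, that distance is $O(n^{2/3})$ after $C\log n$ further laps. Since $\mu_kX_k=\lambda_ku_k$ just before a session opens, (3.1) gives (ii). ∎

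### 5.1 Proofs of the Auxiliary Results in the Proof of Theorem 5.1

We use the following case of the Kolmogorov–Rogozin inequality (Petrov 1995, Chapter 2). A sum of $j$ i.i.d. nondegenerate variables falls in any given interval of length $\gamma\ge1$ with probability at most $C\gamma/\sqrt j$. The same bound follows for an increment of $Y_k$ over a length at least $j$.

*Proof of Lemma 5.1.* Let $\gamma:=n^{1/2-2\eta}$, and choose $\rho_k'>\rho_k$ with $e_k\rho_k'<1$. We add two requirements to $\mathcal G_0$.

(G1) Over every interval $I\subset[G_k(0),T_n]$, the process $Y_k$ increases by at most $\rho_k'|I|+\gamma$.

(G2) If a poll after time $|x|$ finds $u_k\ge\ell$, then, up to time $T_n$, queue $k$ is not polled between its next departure and the end of that session.

For (G1), cut the axis into pieces of length $c\gamma$. By Rosenthal's inequality, a piece carries more than $\rho_k'c\gamma$ work with probability at most $C\gamma^{-b/2}$. Hence (G1) fails with probability at most $CT_n\gamma^{-1-b/2}$, which tends to zero.

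Under (G1), the service times are at most $\gamma$. After a departure at time $d\ge|x|$, and until the next poll or the end of the session,
$$W_k(t)\le(M+1)\gamma-(1-e_k\rho_k')(t-d).\tag{5.5}$$
One of these two events therefore occurs by $d+C\gamma$.

*Proof of (i).* Suppose that the session lasts through $[t,t']$, with $t'-t\le ns/2$. Let $\sigma$ be its last poll in that interval, or $t$ if there is none. The gate advances by at most $u_k(t)+(\sigma-t)+e_k(t'-\sigma)$, while at least $t'-t$ units of work are done. By (G1),
$$t'-\sigma\le C(y+\sigma-t).$$
The interval contains at most $M$ polls. Applying this bound successively to them gives $t'-t\le Cy$, which is below $ns/2$ if $c$ is small. This argument does not use (G2).

*Probability of (G2).* Consider a poll at a time $\sigma\ge|x|$ that finds $u_k\ge\ell$, and let $g:=G_k(\sigma-)$. Define an auxiliary system that uses the same primitives, but in which no server leaves queue $k$ from time $\sigma$ on.

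The auxiliary system has fewer than $M$ further polls of queue $k$, at times $\sigma_j$. Let $g^{(j)}$ be its gate just before $\sigma_j$. Let $c_j$ be the total time that its servers spend at queue $k$ in $[\sigma,\sigma_j]$, minus $W_k(\sigma-)$. Given the past, all these quantities are independent of the increments of $Y_k$ beyond $g$. Also $g^{(j)}-g\ge r_k\ell$.

Suppose that $\mathcal G_0$ and (G1) hold, but that in the real system a poll falls between the next departure $d$ and the end of the session. By (5.5), the first such poll occurs by $d+C\gamma$ and finds $W_k\le C\gamma$. No server that left queue $k$ after $\sigma$ has reached a queue by then, so this poll occurs at some $\sigma_j$. The departures have removed at most $C\gamma$ units of server time. Consequently,
$$|Y_k(g^{(j)})-Y_k(g)-c_j|\le C\gamma .$$
This has conditional probability at most $C\gamma/\sqrt\ell=Cn^{-3\eta/2}$. There are at most $Cn^\eta$ polls on $\mathcal G_0$, so (G2) holds with probability tending to one.

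*Proof of (ii) and (iii).* For sessions opened after $|x|$, (ii) follows from (G2) and (5.5). A session that opens with $u_k<\ell$ lasts at most $C\ell$ by (i), which gives (iii).

It remains to show that sessions in progress at time $|x|$ end by time $Cn$. By (5.1), such a session has a departure in $[|x|,Cn]$. It then either ends within $C\gamma$, or receives a poll that finds $W_k\le C\gamma$. If that poll finds $u_k<\ell$, then (i) applies. Otherwise (G2) and (5.5) end the session within $C\gamma$ of its next departure. ∎

*Proof of Lemma 5.2.* The *spread* of a block of indices $j_0,\dots,j_1$ at station $i$ is $D_{j_1,i}-D_{j_0,i}$. Suppose that it is at most $h$, with $\ell\le h\le cn$. We claim that at station $i+1$ one of the following holds.

(a) The whole block shares a session, and its spread is at most $C\ell$.

(b) The enlarged block $j_0-1,\dots,j_1$ has spread at most $C_1h$.

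Let $k$ be the queue at station $i+1$, and drop the station index. By (5.2), $A_{j_1}-A_{j_0}\le3h$. If the block shares a session, then (a) follows from Lemma 5.1(iii).

Otherwise, the session containing poll $j_0$ ends by $A_{j_1}$. All work marked at poll $j_0$ is then done within time $3h$, so
$$\rho_kr_ku_k(A_{j_0}-)\le3Mh+\theta .$$
Hence $X_k\le Ch$ at the end of that session, and also at $A_{j_1}$. Lemma 5.1(i) gives $D_{j_1}\le A_{j_0}+Ch$.

If link $j_0$ is open, the queue is unattended between $D_{j_0-1}$ and $A_{j_0}$, so $A_{j_0}-D_{j_0-1}\le u_k(A_{j_0}-)\le Ch$. If it is closed, then $A_{j_0}-D_{j_0-1}\le C\ell$ by Lemma 5.1(iii). This proves (b).

Take $C_1\ge1$, and choose $\varepsilon_0$ with $C_1^M\varepsilon_0<\min(c,s/2)$. Start from the block $\{j-1,j\}$ and apply the claim at successive stations, enlarging the block whenever (a) fails. A block of $M+1$ indices has spread at least $ns/2$, so fewer than $M$ enlargements occur. Link $j$ is closed at all other stations, which proves (i). A block of $M$ indices with spread at most $C\ell$ cannot be enlarged at all, which proves (ii). ∎

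*Proof of Lemma 5.3.* Let poll $j$ open a session of lap $l-1$ or $l$. Link $j$ is open at the next $M+1$ stations, so $D_j-D_{j-1}>\varepsilon_0n$ by Lemma 5.2. If $u_k(A_j-)\le y$ with $\ell\le y\le cn$, then $A_j-D_{j-1}\le y$, and $D_j-A_j\le Cy$ by Lemma 5.1(i). Therefore $u_k(A_j-)\ge cn$, and Lemma 5.1(ii) applies to all these sessions.

Write $\approx$ for equality up to $O(\sqrt n+v)$. In a session of lap $l$, all $m_\alpha$ polls occur at times $\approx t_\alpha$, by (5.2). After them, $u_k\approx(1-r_k)^{m_\alpha}(t_\alpha-g_k)$. If the session ends at $t_\alpha+B'$, its final gate $g_k'$ satisfies
$$g_k'-g_k\approx\hat r(t_\alpha-g_k)+e_kB'.$$
The work done in a session equals the work marked in it, so $m_\alpha B'\approx\rho_k(g_k'-g_k)+\zeta$. Since $m_\alpha-e_k\rho_k\ge1-\chi>0$, solving gives $B'\approx B$. ∎

*Proof of Lemma 5.4.* Put $y:=t_\alpha-g_k$ and $\beta:=\hat rm_\alpha/(m_\alpha-e_k\rho_k)$. The linear part of (5.3) adds $\beta y$ to $g_k$ and $\rho_k\beta y/m_\alpha$ to $t_\alpha$. Define
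$$P(\mathbf z):=\sum_\alpha m_\alpha t_\alpha-\sum_k\rho_kg_k,\qquad \mathcal E(\mathbf z):=\sum_\alpha m_\alpha t_\alpha^2-\sum_k\rho_kg_k^2 .$$
The update preserves $P$, and it increases $\mathcal E$ by
$$\rho_k\beta y^2\Big(2-\hat r\,\frac{m_\alpha-\rho_k}{m_\alpha-e_k\rho_k}\Big)\ \ge\ \rho_k\beta y^2 .$$
Thus $\mathcal E(\mathbf L\mathbf z)>\mathcal E(\mathbf z)$ unless $y=0$ in every update, that is, unless $\mathbf z\in\mathbb R\mathbf 1$.

Since $P(\mathbf 1)=M-\rho>0$, the invariant hyperplane $\mathcal H:=\ker P$ is complementary to $\mathbb R\mathbf 1$. By compactness,
$$\mathcal E(\mathbf L\mathbf z)\ge\mathcal E(\mathbf z)+c\|\mathbf z\|^2,\qquad\mathbf z\in\mathcal H.\tag{5.6}$$

Let $N=1$. On $\mathcal H$, the Cauchy–Schwarz inequality gives $Mt_1^2\le(\rho/M)\sum_k\rho_kg_k^2$. Hence $\sqrt{-\mathcal E}$ is a norm on $\mathcal H$, and $\mathbf L$ contracts it by (5.6).

Let $N\ge2$. Then $\mathcal H$ contains a nonzero $\mathbf z$ with all $g_k=0$, and $\mathcal E(\mathbf z)>0$. By (5.6), $\mathcal E(\mathbf L^j\mathbf z)$ grows geometrically. So $\mathbf L$ has an eigenvalue $\Lambda$ with $|\Lambda|>1$. Let $\mathbf w$ be a corresponding left eigenvector.

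Suppose that $\mathbf w\mathbf f_{\alpha k}=0$ for all $(\alpha,k)$. Start from a real $\mathbf z$ with $\mathbf w\mathbf z\ne0$. Run (5.3) without the terms $ns_k$, choosing each $\zeta$ so that $B=0$. The $t_\alpha$ then stay fixed, and each $g_k$ is replaced by a convex combination of itself and a $t_\alpha$. The orbit is bounded, yet $\mathbf w\mathbf z$ is multiplied by $\Lambda$ in every lap. This is a contradiction. ∎

*Proof of Lemma 5.5.* By (5.1), we can choose $l_0$ so that lap $l_0$ lies in the window. On $\mathcal G$, lap $l_0+l$ ends by time $Cnl$ for $1\le l=O(\log n)$. Let $\mathbf z_l$ be the vector $\mathbf z$ after that lap.

For the grouping observed in lap $l_0$, take $\Lambda$, $\mathbf w$ and a pair $(\alpha^*,k^*)$ from Lemma 5.4. There are finitely many groupings, so all constants can be chosen uniformly over them. On $E$, iterating (5.4) gives
$$\Lambda^{-J}\mathbf w\mathbf z_J=\mathbf w\mathbf z_0+\sum_{l=1}^J\Lambda^{-l}\Big(n\,\mathbf w\mathbf b+\sum_{\alpha,k}\zeta^{(l)}_{\alpha k}\,\mathbf w\mathbf f_{\alpha k}+O(\sqrt n+v_l)\Big),\tag{5.7}$$
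where $v_l$ is the largest deviation among the first $Cl$ switchover times on each leg. Since $\|\mathbf z_J\|\le CnJ$, we can take $J=O(\log n)$ so that the left side has modulus at most $\sqrt n$. Choose the constant in the lemma so that its range covers at least $J+M+2$ laps after $l_0$.

Let $\sigma$ be the first poll of platoon $\alpha^*$ at queue $k^*$ in lap $l_0+2$. All sessions of lap $l_0$ have ended before $\sigma$, so $\mathbf z_0$ and the grouping are known by then. Put $g:=G_{k^*}(\sigma-)$ and
$$\zeta^*:=\tilde Y_{k^*}(g+cn)-\tilde Y_{k^*}(g).$$
By Lemma 5.3, if $c$ is small, then on $E$ the gate jumps over all of $(g,g+cn]$ at $\sigma$.

Remove that interval from $Y_{k^*}$ and join the two remaining pieces. By the strong Markov property, the result is again a compound Poisson process. Given the history before $\sigma$, the variable $\zeta^*$ is independent of this process and of all other primitives.

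Let $\theta_l$ be the largest oscillation of the centered work processes, after this removal, over their first $Cnl$ units. Put
$$\Xi:=n^{-1/2}\sum_{l\ge1}l^{-2}(\theta_l+v_l).$$
Second-moment bounds give $\mathbb E[\theta_l+v_l]\le C\sqrt{nl}$, so $\mathbb E[\Xi]\le C$. Choose $L$ with $\mathbb P(\Xi\le L)\ge1/2$.

In (5.7), $|\zeta^{(2)}_{\alpha^*k^*}-\zeta^*|\le\theta_2$, and every other $|\zeta^{(l)}_{\alpha k}|$ is at most $\theta_l$. Divide by $\Lambda^{-2}\mathbf w\mathbf f_{\alpha^*k^*}$ and take real parts. On $E$,
$$|\zeta^*-\Theta|\le C(1+\Xi)\sqrt n,$$
where $\Theta$ is determined before $\sigma$.

The variable $\zeta^*/\sqrt n$ converges to a nondegenerate normal law. It therefore misses any given interval of length $2C(1+L)$ with probability at least some $2\delta>0$, for all large $n$. Conditioning on $\Xi$ and on the history before $\sigma$ gives $\mathbb P_x(E^c)\ge\delta$. (If lap $l_0$ does not show a fixed grouping with $N\ge2$, then $E$ has already failed.) ∎

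## 6. Asymptotic Approximation of Moments

**Theorem 6.1.** *Suppose that $\chi<1$. Then $\Delta^n\to0$ as $n\to\infty$. Moreover, for all $i$, $k$ and $0<p<b-1$,*
$$\mathbb E_i[\bar Q_k^{\,p}]\to q_k(a_i)^p,\qquad \mathbb E_\infty[\bar Q_k^{\,p}]\to\frac{(q_k^+)^{p+1}-(q_k^-)^{p+1}}{(p+1)(q_k^+-q_k^-)}.$$

The following lemma passes from finite windows to steady state.

**Lemma 6.1.** *Let $f$ be bounded, and let $\chi$ be arbitrary. Suppose that there are times $t_n$ and a number $f^*$ such that, for every $R$,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{|x|\le Rn}\Big|\frac{s}{(M-\rho)L}\,\mathbb E_x\!\!\sum_{t_n<\sigma\le t_n+Ln}\!\!f(\bar Q(\sigma))-f^*\Big|=0,$$
*where $\sigma$ runs over the polls of queue $i$. Then $\mathbb E_i[f(\bar Q)]\to f^*$. The analogous statement holds for time averages of bounded functions of $\bar Q$ or $\mathcal X$.*

*Proof.* Apply the Markov property at time $t$, and average over $t\in[0,T]$. Apart from boundary terms that vanish as $T\to\infty$, the result is the average that defines $\mathbb E_i$. By (4.1), the normalized sum has expectation at most $C\|f\|_\infty$ from every state. By Theorem 4.1, states with $|x|>Rn$ have long-run weight at most $C/R$. Neither constant depends on $R$. Let $n$, $L$ and $R$ tend to infinity, in that order. ∎

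*Proof of Theorem 6.1.* Take $t_n:=n\log^2n$, and let $f$ be bounded and Lipschitz. By Proposition 3.1, (3.2) and (5.1), we may replace $Q_k$ by $\mu_kX_k$ in the hypothesis of Lemma 6.1. By (4.1), an event of probability $\varepsilon$ contributes at most $C\sqrt\varepsilon$ to the normalized sum.

On the event of Theorem 5.1, the window contains $L/\tau+O(1)$ sessions at queue $i$. Each has $M$ polls, at which $\mu_kX_k/n=q_k(a_i)+o(1)$. Since $M/\tau=(M-\rho)/s$, Lemma 6.1 gives $\mathbb E_i[f(\bar Q)]\to f(q(a_i))$.

In the same way, $\mathbb E_\infty[f(\bar Q)]\to\tau^{-1}\int_0^\tau f(q(t))\,dt$. The servers are dispersed for $O(n^{2/3})$ time units per cycle, so $\Delta^n\to0$.

Theorem 4.1 supplies the uniform integrability needed to pass to $p$th powers. Finally, each linear piece of $q_k$ sweeps out $[q_k^-,q_k^+]$ at constant speed, so its time-average law is uniform on that interval. ∎

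**Example 6.1 (the cost of clustering).** Under exhaustive service with all $\rho_k<1$,
$$\mathbb E_\infty[\bar Q_k]\to\frac{\lambda_ks\,(M-\rho_k)}{2(M-\rho)}.$$
This exceeds the value for evenly spaced servers in Example 2.1 by the factor $(M-\rho_k)/(1-\rho_k)$, which is larger than $M$ when $M\ge2$. With three servers and $\rho_k=1/2$, the evenly spaced PE underestimates the limiting $p$th moment by a factor of $5^p$.

## 7. Failure of the Fluid Approximation above the Threshold

### 7.1 The Platoon Breaks Up

**Theorem 7.1.** *If $\chi>1$, then $\liminf_{n\to\infty}\Delta^n>0$.*

Fix a queue $k$ with $e_k\rho_k>1$. Since $\rho<M$, we have $M\ge2$. In this subsection, service times are revealed only when service begins.

**Lemma 7.1.** *Suppose that queue $k$ has $j\ge1$ servers, with arbitrary residual service times, and a waiting marked customer. If it receives no further polls, then it stays attended forever with probability at least a constant $p_j>0$.*

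*Proof.* For $j=1$, regard the marked arrivals during a service as offspring. The waiting customer starts a branching process with mean $e_k\rho_k>1$, which survives with positive probability.

Let $j\ge2$. No server leaves while a marked customer waits. We may thus assume that the last waiting marked customer enters service at some time, which we call $0$. Choose $a>0$ with $\mathbb P(a\le S_k\le1.1a)>0$, and require this service time to lie in $[a,1.1a]$. Let $\xi$ be the least residual service time of the other servers. Prescribe the marked arrivals as follows.

- If $\xi\le0.9a$: none in $[0,0.9a]$ and one in $(0.9a,a)$.
- If $\xi\ge1.2a$: none in $[0,1.1a]$ and one in $(1.1a,1.2a)$.
- Otherwise: exactly one in $[0,0.9a]$, with service time at least $a$, none in $(0.9a,1.2a]$, and one in $(1.2a,1.3a)$.

Each prescription has probability at least $c$. In each case, the last prescribed arrival finds that at least one server has left and at least one is still busy. We can therefore take $p_j=c\min_{i<j}p_i$. ∎

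*Proof of Theorem 7.1.* Let $|x|\le Rn$. We use $\mathcal G_0$ and (5.1), which hold for every $\chi$. Let $\sigma$ be the first time after $|x|$ at which all servers are at queue $k$ and a marked customer waits. By (3.1), we can choose $C_2$ so that, on $\mathcal G_0$, queue $k$ is attended for at least $2n$ time units in $[|x|,C_2n]$.

Suppose that $\sigma>C_2n$. A period in $[|x|,C_2n]$ during which all servers are at queue $k$ then contains no marked arrival. On $\mathcal G_0$, such a period lasts $O(n^{2/3})$, and there are $O(1)$ of them. The servers are therefore dispersed for at least $n$ time units.

Suppose that $\sigma\le C_2n$. By Lemma 7.1, with conditional probability at least $p_M$, the queue stays attended until its next poll. On $\mathcal G_0$, a server leaves by time $Cn$, and the next poll comes at least $ns/2$ after the first such departure. The servers are dispersed throughout that gap.

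Hence the expected dispersed time in $[0,Cn]$ is at least $cn$, uniformly in $|x|\le Rn$. By Theorem 4.1, we can choose $R$ so that such states have long-run weight at least $1/2$. Averaging over the starting time completes the proof. ∎

### 7.2 The Random Limit for Two Servers

Let $M=2$, let service be exhaustive everywhere, and suppose that $\rho_1>1$. Then $\rho_k<1$ for all $k\ge2$.

For $m\in\{1,2\}$, define a fluid *round of type $m$*. It starts from a workload vector $z$ with $z_1=0$. A group of $m$ servers leaves queue 1 and empties queues $2,\dots,K$ in turn, while the remaining $2-m$ servers work at queue 1. When the group returns, both servers empty queue 1. Let $\Psi_m(z)$ be the vector of fluid queue lengths at the return, and let $\Phi_m(z)$ be the final workload vector.

Both maps are affine, with nonnegative coefficients. During every visit both servers work, so the total workload falls at rate $2-\rho$. A visit thus replaces each unit of work at the visited queue by less than one unit elsewhere. Since every queue is visited, $\Phi_m$ is an $\ell^1$ contraction.

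Let $\mathbb P(\nu=2)=1/\rho_1=1-\mathbb P(\nu=1)$. Iterating the contractions $\Phi_\nu$ with i.i.d. types gives a Markov chain with a unique stationary law, which has compact support (see Diaconis and Freedman 1999). Let $Z$ have this law and be independent of $\nu$.

**Theorem 7.2.** *In this setting, suppose that $S_1$ is exponential. For all $k$ and $0<p<b-1$,*
$$\mathbb E_1[\bar Q_k^{\,p}]\to\frac{\mathbb E[\nu\,\Psi_{\nu,k}(Z)^p]}{\mathbb E[\nu]}.$$
*For $k=1$ the limiting law is nondegenerate. In particular, no number $q$ satisfies $\mathbb E_1[\bar Q_1^{\,p}]\to q^p$ for two different such values of $p$.*

*Proof.* A *release* is a departure from queue 1 that leaves the other server there. Let $|x|\le Rn$, and work on $\mathcal G_0$. Since $\rho_1>1$, (3.1) and (5.1) force both servers to be at queue 1 at some time in $[|x|,Cn]$. A release follows within $Cn$, and the state then has size $O(n)$.

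Reveal service times at queue 1 only upon completion. At a release, the remaining server starts an $M/M/1$ busy period with one customer, and it is not disturbed for at least $ns/2$. This busy period is infinite with probability $1-1/\rho_1$. The probability that it is finite but longer than $\sqrt n$ tends to zero.

If it is infinite, one server travels alone. If it ends within $\sqrt n$, the two servers reach the next queue within $o(n)$ of each other. The first finds work of order $n$, so the second joins it. By (3.1), (3.2) and $\rho_k<1$, they leave each queue $k\ge2$ within $C\theta$ of each other.

In both cases, the returning group finds work of order $n$ at queue 1, and the next departure from that queue is a release. By (3.1) and (3.2), the scaled workloads between the two releases follow the fluid round up to $o(1)$, uniformly over bounded starting workloads. Any fixed number of rounds therefore converges to fluid rounds with i.i.d. types distributed as $\nu$.

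Fluid chains driven by the same types approach each other geometrically. The ergodic theorem thus applies uniformly over bounded starting points. A round of type $m$ contains $m$ polls of queue 1 and $ms$ units of switching time. By work balance, the mean stationary duration of a round is $s\,\mathbb E[\nu]/(2-\rho)$.

For bounded Lipschitz $f$, we may again replace $Q_k$ by $\mu_kX_k$. The hypothesis of Lemma 6.1 then holds with $t_n=0$ and
$$f^*=\mathbb E[\nu f(\Psi_\nu(Z))]/\mathbb E[\nu].$$
Theorem 4.1 extends the convergence to $p$th powers.

The fixed point $z^{(m)}$ of $\Phi_m$ lies in the support of $Z$, because arbitrarily long runs of type $m$ have positive probability. At this fixed point a round lasts $ms/(2-\rho)$, and the joint visit to queue 1 lasts $(\rho_1-2+m)s/(2-\rho)$. Hence
$$\Psi_{m,1}(z^{(m)})=\frac{\mu_1s\,(2-\rho_1)(\rho_1-2+m)}{2-\rho}.$$
These two values differ, so the limiting law is nondegenerate. The last assertion follows from the strict form of Jensen's inequality. ∎

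**Example 7.1 (a Cantor limit).** For $K=2$, the map $\Phi_m$ acts on $z_2$ with slope
$$\frac{\rho_2(\rho_1-2+m)}{(m-\rho_2)(2-\rho_1)}.$$
If $\rho_1=6/5$ and $\rho_2=1/5$, the slopes are $1/16$ and $1/6$. They sum to less than one, and the two fixed points differ. The law of $Z$ is therefore supported on a Cantor set, even when all switchover times are deterministic.

## 8. Conclusion

For identical servers on a common cyclic route, under a binomial policy and Assumption 1, the large-switchover behavior changes at $\chi=1$. Below this value, the servers form one platoon, and the moments are approximated by the fluid model of a single fast server. Above it, the platoon keeps breaking up, and the two-server case shows that the moments need not be powers of any fluid value. The case $\chi=1$, the general limit above the threshold, and polling tables that repeat a queue remain open.
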